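# Simulating Streaming Algorithms for Label-Invariant Set Queries from Min-Hash Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimators of stream expression cardinalities are usually judged against other estimators that read the same sketch. This leaves open whether another use of the memory would do much better. We answer this question for all *label-invariant* queries over $J$ streams, meaning those whose correct answers depend only on the sizes of the Venn regions. Let $N$ bound the cardinality of the union, and let there be at least $N^2/\epsilon$ possible labels. Suppose that a randomized one-pass algorithm with $s$ bits answers such a query on all insert-only inputs of polynomial length, with repeats allowed. We show that the $m=O(J^5\epsilon^{-3}(s+\log(J/\epsilon)))$ smallest hash values of each stream suffice to answer the same query, with error probability larger by at most $\epsilon$. The linear dependence on $s$ is optimal. For $r$ passes the result holds with $rs$ in place of $s$, provided that a second pass looks up the sampled elements in the other streams. As a consequence, lower bounds on sample size become lower bounds on memory for arbitrary multi-pass algorithms. We assume ideal hash functions, and our estimator is not computationally efficient.

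## 1. INTRODUCTION

A network monitor sees a flow once for each of its packets, and several monitors may see the same flow. Let $\mathcal T_1,\dots,\mathcal T_J$ be the sets of flows seen at $J$ monitors. An operator may ask how many flows cross two given monitors, how many follow a given route, or how diverse the routes are. These answers depend neither on the repetitions nor on the names of the flows. They depend only on how many flows lie in each region of the Venn diagram.

The standard summaries for such data descend from Flajolet and Martin [12]. All sites apply one hash function, and each site retains a few extreme values [4, 5, 10]. Chen, Cao and Bu [7] treated these summaries as statistical data. They introduced the proportional-union estimator for set expressions, and showed that for two streams it nearly attains the Cramér–Rao bound of their continuous Flajolet–Martin (FM) sketch. Later work has studied in detail what can be extracted from related sketches [8, 11, 22].

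A Cramér–Rao bound applies only after the sketch has been chosen. A competing algorithm with the same memory could store parities, exploit the arrival order, or let one stream decide what to remember about another. Lower bounds against all algorithms are known for particular queries, such as distinct counting [6, 15] and intersection size [13, 20], and each needs its own reduction from communication complexity. Here we ask whether the min-hash sketch is itself an efficient use of memory, for all queries about the Venn diagram at once.

### 1.1 Our Contributions

The following results assume a label space of size at least $N^2/\epsilon$, and a competitor that is correct on inputs of polynomial length with repeated elements.

1. The output of any one-pass $s$-bit algorithm for a label-invariant query can be simulated from the $O(J^5\epsilon^{-3}(s+\log(J/\epsilon)))$ smallest hash values of each stream (Theorem 1). The guarantee holds separately for each Venn diagram. For fixed $J$ and $\epsilon$, the continuous FM sketch of [7] with $O(s)$ buckets also suffices, once every nonempty stream has $\Omega(s^2)$ distinct elements (Theorem 2).
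2. For $r$ passes the same holds with $rs$ in place of $s$, after one extra pass of lookups. Two passes therefore simulate $r$ passes with $rs$ bits, up to factors polynomial in $J$, $1/\epsilon$ and the label length. At a similar cost, one-pass algorithms can be made mergeable and able to handle deletions (Theorem 3).
3. Sample-size lower bounds transfer to streaming. For example, estimating the entropy of the Venn regions to a small constant error requires $rs\ge 2^J/\mathrm{poly}(J)$ when $N$ is large enough. This is tight up to a factor polynomial in $J$ and the label length (Theorem 4).

We bound the memory kept while reading the input. We do not bound the time or workspace of the final estimation step.

### 1.2 Paper Outline

Section 2 gives the model. Section 3 develops the simulation, and Section 4 derives its consequences and limits. Section 5 compares it with earlier results, and Section 6 concludes. The longer proofs are in the appendix.

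### 1.3 Notations

We write $[M]=\{1,\dots,M\}$ and $n_j=|\mathcal T_j|$. The symbols $P$, $\mathrm E$ and $I(\cdot)$ denote probability, expectation and indicator. Two laws are *$\epsilon$-close* if their total variation distance is at most $\epsilon$. All implied constants are absolute, and $\log$ has base 2.

## 2. PRELIMINARIES

### 2.1 Queries and Algorithms

An *input* is a sequence of pairs $(j,x)$, each reporting that label $x\in[M]$ has arrived on stream $j$. Pairs may repeat and may come in any order. The *pattern* of an element of $\cup_j\mathcal T_j$ is its membership vector in $\{0,1\}^J$. The *Venn vector* $\mathbf n$ counts the elements of each pattern. A query is *label-invariant* if its set of acceptable answers depends only on $\mathbf n$. This covers approximation, search and promise problems.

An *$(r,s)$-algorithm*, with $r,s\ge1$, has at most $2^s$ states and reads the input $r$ times, with a marker after each pass. It has free access to a random seed of any length, drawn independently of the input. Each transition may depend on the state, the symbol read, the seed and fresh coins. The output may depend on the final state, the seed and fresh coins. A collection of $J$ separate sketches of total size $s$ is a special case.

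### 2.2 Min-Hash Sketches

Let $h$ give the labels independent uniform values in $[0,1]$. The *bottom-$m$ sketch* lists, for each $j$, the $m$ smallest values of $h$ on $\mathcal T_j$, or all of them if $n_j\le m$. The values are almost surely distinct, so they identify the sampled elements across streams. The *completed* sketch also gives the pattern of each sampled element, which a second pass can supply. The laws of both sketches depend only on $\mathbf n$.

The *continuous FM sketch* [7] instead hashes each label to a uniform bucket. For each stream and bucket it stores the least value of $h$, or 1 if the bucket is empty.

### 2.3 Hellinger Distance

Let $H^2(Q,Q')=\frac12\sum_\pi(\sqrt{Q(\pi)}-\sqrt{Q'(\pi)})^2=1-\sum_\pi\sqrt{Q(\pi)Q'(\pi)}$. Then $H$ is a metric, and $H^2$ is jointly convex and at most the Kullback–Leibler (KL) divergence.

LEMMA 1. *If $U_1,\dots,U_k$ are independent and $\Pi$ takes at most $2^c$ values, then*
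$$\sum_v \mathrm E\,H^2\big(\mathrm{law}(\Pi\mid U_v),\mathrm{law}(\Pi)\big)\le c .$$

PROOF. Term $v$ is at most the mutual information between $\Pi$ and $U_v$. By independence, these sum to at most the entropy of $\Pi$. □

## 3. SPARSE SIMULATION METHOD

Our main result is a comparison of experiments in the sense of Le Cam [18].

THEOREM 1. *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, $M\ge N^2/\epsilon$, and*
$$m=\lceil CJ^5\epsilon^{-3}(rs+\log(J/\epsilon))\rceil,\qquad L=Cr(JN/\epsilon)^7 .$$
*For each Venn vector $\mathbf n$ with at most $N$ elements there is a distribution $\mathcal D_{\mathbf n}$ on inputs with Venn vector $\mathbf n$ and length at most $L$, such that the following holds. For every $(r,s)$-algorithm $\mathcal A$ there is a randomized estimator $\Phi$ whose output, for every such $\mathbf n$, is $\epsilon$-close to the output of $\mathcal A$ on $\mathcal D_{\mathbf n}$. The estimator reads only the bottom-$m$ sketch if $r=1$, and only the completed sketch if $r>1$.*

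*In particular, suppose that $\mathcal A$ answers a label-invariant query with error probability at most $\eta$ on all inputs of length at most $L$ with Venn vector $\mathbf n$. Then $\Phi$ errs with probability at most $\eta+\epsilon$ on every input with that Venn vector.*

The idea is to repeat a random part of each stream many times, and to hide each remaining element once among the repetitions. An algorithm with little memory can seldom recognize such an element as new. Unrecognized elements may still affect its state, but the repetitions drown out that effect. Recognized elements form a small random sample, which the sketch can supply.

Put $\sigma=rs+\log(J/\epsilon)$. We prove error bounds of the form $O(\epsilon)$ and rescale $\epsilon$ at the end. Empty streams are visible in the sketch and are ignored.

### 3.1 Padding the Streams

Fix $\mathbf n$ and an abstract set of elements with these patterns. Give each element independent uniform values $h_1,h_2,h_3\in[0,1]$ and an independent uniform *mark* in $[J]$. Let $C_0\ge64$ be a large constant and $k_0=\lceil C_0\log(J/\epsilon)\rceil$.

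Set $\nu_j=n_j$ if $n_j<k_0$. Otherwise let $\nu_j$ be $k_0$ divided by the $k_0$-th smallest value of $h_1$ on $\mathcal T_j$. We index the streams so that $\nu_1\ge\nu_2\ge\cdots$; the algorithm still receives their original names. Stream $i$ is *large* if $\nu_i\ge C_0J\log(J/\epsilon)$, and *small* otherwise. For large $i$ define
$$R_i=\{e\in\mathcal T_i:\ e\text{ has mark }i,\text{ and }e\notin\mathcal T_j\text{ whenever }\nu_j\le\nu_i/(8J)\}.$$
These sets are disjoint. The numbers $\nu_j$ and the sets $R_i$ form the *plan*. It is *valid* if, for all $j$ and all large $i$,
$$n_j/2\le\nu_j\le2n_j,\qquad \nu_i/(8J)\le|R_i|\le4\nu_i/J .$$
Under the first condition, the streams excluded from $R_i$ cover at most $\nu_i/4$ elements, so $\nu_i/(4J)\le \mathrm E|R_i|\le2\nu_i/J$. Chernoff bounds now show that the plan is valid with probability $1-O(\epsilon)$.

Given a valid plan, let $b_i=2\lfloor\nu_i/(64J)\rfloor$ for large $i$. Then
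$$\frac{\nu_i}{64J}\le b_i\le\frac{\nu_i}{32J},\qquad \frac{|R_i|}{256}\le b_i\le\frac{|R_i|}{4}.\tag{1}$$
The *background* $B_i$ is a uniform $b_i$-subset of $R_i$. For small $i$ it is empty. A *token* is a pair $(e,j)$ with $j$ large and $e\in\mathcal T_j\setminus B_j$.

A *block* of a list of $b$ labels, with $b$ even, is drawn in two steps. First choose $b/2$ positions uniformly. Then keep each chosen entry independently with probability $1/2$.

Give every element an independent uniform label $x_e\in[M]$. The *padded input* has one phase for each stream, in the order $1,2,\dots$.

- A small stream presents the labels of its elements once, in sorted order.
- A large stream $j$ presents the labels of $B_j$ in sorted order, followed by $\tau=\lceil r(JN/\epsilon)^6\rceil$ *slots*. Each slot receives an independent block of the labels of $B_j$. Each token $(e,j)$ adds $x_e$ to an independent uniform slot. The contents of each slot are presented in sorted order.

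The length is at most $3JN\tau$. If the labels are distinct, the Venn vector is $\mathbf n$. We let $\mathcal D_{\mathbf n}$ be the law of the padded input, conditioned on a valid plan and distinct labels. In the lemmas below the labels are left unconditioned.

### 3.2 The Sparse Run

Fix the seed of $\mathcal A$, a valid plan, the backgrounds and the labels. The *record* of a slot is the list $\rho=(z_1,z_1',\dots,z_i,z_i')$ of the states in which the algorithm entered and left that slot in the passes so far. For a slot of phase $j$, define
$$q(\rho)=\mathrm E_w\prod_{k\le i}P(\text{reading }w\text{ leads from }z_k\text{ to }z_k'),$$
where $w$ is a block of the labels of $B_j$. Define $q_x(\rho)$ in the same way with label $x$ added to $w$. We suppress $j$ in this notation.

A record is *safe for $x$* if $q_x(\rho')\le4q(\rho')$ for all of its initial records $\rho'$, including itself. For $q(\rho)>0$ put
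$$\lambda_x(\rho)=I(\rho\text{ safe for }x)\frac{q_x(\rho)}{q(\rho)},\qquad
\beta_x(\rho,z)=I(\rho\text{ safe for }x)\sum_{z':\ \rho zz'\text{ unsafe for }x}\frac{q_x(\rho zz')}{q(\rho)} .$$
Both lie in $[0,4]$. Since $\sum_{z'}q_x(\rho zz')=q_x(\rho)$, and a safe record with $q=0$ has $q_x=0$,
$$\lambda_x(\rho)=\beta_x(\rho,z)+\sum_{z':\ q(\rho zz')>0}\frac{q(\rho zz')}{q(\rho)}\,\lambda_x(\rho zz').\tag{2}$$

The *sparse run* imitates $\mathcal A$ without placing the tokens in advance. It draws independent uniform thresholds $V_{e,j}\in[0,1]$ for all $e$ and $j$. It keeps numbers $\gamma_j(x)$ for $x\in[M]$, initially zero. All slots start *free*, with empty records. Outside the slots it follows $\mathcal A$ exactly, and at a slot it follows Algorithm 1. For bookkeeping, it sets $\gamma_j\equiv1$ on first reaching a small stream $j$.

**Algorithm 1** Visit to a slot of phase $j$ with record $\rho$, entered in state $z$

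1. If the slot is occupied by label $x$, draw $z'$ with probability $q_x(\rho zz')/q_x(\rho)$ and go to step 6.
2. For every $x\in[M]$, add $\beta_x(\rho,z)/\tau$ to $\gamma_j(x)$. A token $(e,j)$ is *caught* if $V_{e,j}<\gamma_j(x_e)$ now holds for the first time.
3. If two or more tokens are caught, abort.
4. If none is caught, draw $z'$ with probability $q(\rho zz')/q(\rho)$.
5. If one is caught, its label $x$ occupies the slot. Draw $z'$ with probability proportional to $q_x(\rho zz')\,I(\rho zz'\text{ unsafe for }x)$.
6. Append $(z,z')$ to the record and leave the slot in state $z'$.

LEMMA 2. *The output of the sparse run is $O(\epsilon)$-close to the output of $\mathcal A$ on the padded input.*

The proof is in the appendix.

### 3.3 Few Tokens Are Caught

The memory bound enters through a two-party lemma, also proved in the appendix.

LEMMA 3. *Let $X$ and $X'$ be independent lists of $b$ and $b'$ independent uniform labels, with $b\ge2$ even. Alice holds $(X,X')$ and Bob holds a multiset of labels. They run a private-coin protocol with at most $2^c$ transcripts. Given $(X,X',x)$, let $Q_0$ be the law of the transcript when Bob holds a block of $X$, and let $Q_1$ be its law when $x$ is added to that block.*

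*(a) If $x$ is an independent uniform label, then $\mathrm E H^2(Q_0,Q_1)=O(c/b)$.*

*(b) If $x$ is a uniformly chosen entry of $X'$, then $\mathrm E H^2(Q_0,Q_1)=O(c/b+c/b')$.*

Write $\bar\gamma_j=M^{-1}\sum_x\gamma_j(x)$.

LEMMA 4. *Fix the seed, a valid plan and the backgrounds, and let the labels be random. When the sparse run ends, for every $j$ and every large $i\ne j$,*
$$\mathrm E\,\bar\gamma_j=O\!\left(\frac{J\sigma}{\nu_j}\right),\qquad
\mathrm E\sum_{e\in B_i}\gamma_j(x_e)=O\!\left(\frac{b_iJ\sigma}{\nu_j}+\sigma\right).$$

PROOF. For small $j$ we have $\gamma_j\le1\le C_0J\sigma/\nu_j$. So let $j$ be large, and fix one of its slots. Let $X$ list the labels of $B_j$. For the second bound let $X'$ list those of $B_i$; for the first, $X'$ is unused.

Alice generates the other labels and carries out the sparse run. At each visit to the fixed slot she sends the entry state to Bob. He runs $\mathcal A$ from that state on his multiset and returns the exit state. She uses his reply when step 4 applies, and ignores it otherwise. After an abort, or a record with $q=0$, she sends a fixed state in the remaining rounds. There are $r$ rounds, so we may take $c=2rs$.

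If Bob holds a block of $X$, his reply has conditional law $q(\rho zz')/q(\rho)$. Alice's simulation is then exact. The slot contributes at most $\sum_{k=1}^r\beta_x(\rho_{k-1},z_k)$ to $\tau\gamma_j(x)$, where $\rho_k$ is the transcript after $k$ rounds.

Let $F(\rho)$ be the product of the probabilities of Alice's messages along $\rho$. Then $\rho$ has probability $F(\rho)q(\rho)$ under $Q_0$ and $F(\rho)q_x(\rho)$ under $Q_1$. By the definition of $\beta_x$, the $Q_0$-expectation of the sum above is $\sum F(\rho)q_x(\rho)$, taken over records that first become unsafe for $x$ in their last round. This equals $Q_1(\mathcal U)$, where $\mathcal U$ is the event that the full transcript is unsafe for $x$.

Each of these records has $q_x>4q$. Hence $Q_0(\mathcal U)\le Q_1(\mathcal U)/4$, and
$$2H^2(Q_0,Q_1)\ge\left(\sqrt{Q_1(\mathcal U)}-\sqrt{Q_0(\mathcal U)}\right)^2\ge Q_1(\mathcal U)/4 .$$
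Now apply the two parts of Lemma 3, average over the $\tau$ slots, and use (1). □

### 3.4 Running the Simulation from the Sketch

For a large constant $C_1$, put
$$\Lambda=C_1J^4\sigma/\epsilon,\qquad \Lambda'=J\Lambda/\epsilon^2,\qquad \theta_j=\Lambda/\nu_j .$$
The *view* consists of the numbers $\nu_j$ and the lists
$$\mathcal L_j=\{e\in\mathcal T_j:h_3(e)\le\theta_j\}.$$
Elements are represented by their $h_3$ values, and the members of $B_j$ in $\mathcal L_j$ are flagged. If $r>1$, the view also gives the patterns of the listed elements. The next two lemmas are proved in the appendix.

LEMMA 5. *There is a randomized procedure that reads only the seed and the view, and whose output is $O(\epsilon)$-close to that of the sparse run with random labels. This holds for every seed, valid plan and choice of backgrounds.*

LEMMA 6. *Let $m\ge12\Lambda'$. From the bottom-$m$ sketch, completed if $r>1$, one can generate data whose law is $O(\epsilon)$-close to that of the view under a random valid plan and random backgrounds.*

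PROOF OF THEOREM 1. The estimator draws a seed, generates a view by Lemma 6, and applies Lemma 5. By Lemma 2, its output is $O(\epsilon)$-close to that of $\mathcal A$ on the padded input. Replacing $\epsilon$ in the construction by a small constant multiple of itself makes this distance at most $\epsilon/2$. Conditioning on distinct labels adds at most $N^2/(2M)\le\epsilon/2$. The stated values of $m$ and $L$ exceed $12\Lambda'$ and $3JN\tau$ when $C$ is large. □

## 4. EFFICIENCY OF MIN-HASH SKETCHES

### 4.1 Continuous Flajolet–Martin Sketches

THEOREM 2. *In Theorem 1 with $r=1$, suppose that every nonempty stream has at least $n_0=2J^3m^2/\epsilon$ elements. Then the continuous FM sketch with $Jm$ buckets can replace the bottom-$m$ sketch, with $2\epsilon$ in place of $\epsilon$ in the conclusions.*

PROOF. Let $m'=Jm$, and let $E_{e,k}$, for $k\in[m']$, be independent unit exponentials. We may realize the bucket of $e$ as $\arg\min_kE_{e,k}$ and its hash value as $1-\exp(-m'\min_kE_{e,k})$. For nonempty $\mathcal T_j$ put $Z_j[k]=\min_{e\in\mathcal T_j}E_{e,k}$. The minimizing element belongs to a bucket other than $k$ with probability at most $m'\,\mathrm EZ_j[k]=m'/n_j$. So, except with probability $Jm'^2/n_0=\epsilon/2$, all stored values equal $1-\exp(-m'Z_j[k])$, and we recover $Z$.

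For a set $G$ of streams, $\min_{j\in G}Z_j[k]$ is exponential with rate $|\cup_{j\in G}\mathcal T_j|$. The streams attaining it are those that contain an independent uniform element of this union. This is the observation behind the proportional-union estimator [7].

Start a clock $t$ at 0, and let $G$ always be the set of nonempty streams with fewer than $m$ recorded values. Take an unused bucket, advance $t$ by its minimum over $G$, and record $1-e^{-t}$ for the streams of $G$ that attain it. At most $Jm$ buckets are used.

This generates the first $m$ arrivals on each stream when every element arrives as an independent Poisson process of rate 1. The result is a bottom-$m$ sketch unless an element repeats among the first $m$ arrivals of some stream. That event has probability at most $Jm^2/n_0\le\epsilon/2$. □

### 4.2 Memory Requirement

THEOREM 3. *In the setting of Theorem 1, suppose that $\mathcal A$ answers a label-invariant query with error probability at most $\eta$ on all inputs with at most $N$ elements and length at most $L$. Given a shared ideal hash function, the query can be answered on inputs with at most $N$ elements, with error probability $\eta+O(\epsilon)$:*

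*(a) in two passes with $O(Jm(J+\log M))$ bits;*

*(b) if $r=1$, from separate union-mergeable sketches of $O(m\log M)$ bits per stream;*

*(c) if $r=1$, on streams with deletions and multiplicities at most $\mathrm{poly}(M)$, with $m\cdot\mathrm{polylog}(MJ/\epsilon)$ bits per stream.*

PROOF. For (a) and (b), store the labels of the sampled elements, and in (a) their patterns as well. For (c), and each $0\le i\le\lceil\log M\rceil$, keep an exact sparse-recovery sketch [16] of the labels with $h\le2^{-i}$. Such a linear sketch returns the support if it has size at most $8m$, and otherwise reports failure with high probability. By Chernoff bounds, except with probability $O(\epsilon/J)$, some level of stream $j$ holds between $\min(m,n_j)$ and $8m$ labels. The first level that decodes then contains the bottom $m$ elements. □

### 4.3 Lower Bounds for Arbitrary Algorithms

The *pattern distribution* is the law of the pattern of a uniform element of the union. We use two published results about independent samples from an unknown distribution on an even number $k$ of points, both for success probability $2/3$.

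- Estimating the entropy within a small absolute constant $c_0$ requires $\Omega(k/\log k)$ samples [23].
- Distinguishing the uniform distribution from those at total variation distance at least $\delta\le1/4$ from it takes $\Theta(\sqrt k/\delta^2)$ samples [21, 24].

THEOREM 4. *There are absolute constants $C',c>0$ with the following property. Let $0<\delta\le c$, $N\ge C'4^J\delta^{-4}$ and $M\ge C'N^2$. Let an $(r,s)$-algorithm succeed with probability $3/4$ on all inputs with at most $N$ elements and length at most $C'r(JN)^7$.*

*(a) If $J=1$ and it estimates $n_1$ within relative error $\delta$, then $rs=\Omega(\delta^{-2})$.*

*(b) If $J\ge3$ and it estimates the entropy of the pattern distribution within $c$, then $rs\ge2^J/\mathrm{poly}(J)$.*

*(c) If $J\ge3$ and it decides whether the pattern distribution is uniform on $\{1\}\times\{0,1\}^{J-1}$ or at distance at least $\delta$ from that law, then $rs\ge2^{J/2}\delta^{-2}/\mathrm{poly}(J)$.*

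The proof is in the appendix. Part (a) is known [6, 15], and is recovered here without the Gap-Hamming problem.

Parts (b) and (c) are tight up to a factor $\mathrm{poly}(J)\log M$, already for one pass. Keeping each stream's minimizing label under $k$ independent hash functions yields $k$ independent patterns. The empirical entropy needs $k=O(2^J)$, and the test in (c) needs $k=O(2^{J/2}\delta^{-2})$ [24].

### 4.4 Limits of the Simulation

*Dependence on $s$.* Distinct counting takes $O(\delta^{-2}+\log M)$ bits [17], while the proof of Theorem 4(a) shows that the sketch needs $m=\Omega(\delta^{-2})$. Taking $M=\mathrm{poly}(1/\delta)$ shows that $m=\Omega(s)$ is necessary.

*Repeats.* If elements never repeat, a counter finds $n_1$ exactly. A sketch with $m\le n_1/2$ cannot, by the same calculation.

*Label invariance.* One bit records whether label 1 has appeared. A small sample cannot tell.

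*The second pass.* Two passes decide whether a singleton $\mathcal T_1$ lies in $\mathcal T_2$. The uncompleted sketch has advantage only $O(m/n_2)$ on this query.

## 5. COMPARISONS WITH EXISTING RESULTS

### 5.1 Structure Theorems for Sketches

The closest work known to us is that of Cohen, Nelson, Sarlós, Singhal and Stemmer [9]. They add a random base set to the input of a union-composable or linear sketch. They show that a small pool of keys then determines the sketch, exactly or approximately, and they use this to build adaptive attacks. Our backgrounds play the role of their base set, and Lemma 4 corresponds to their bound on the pool size. Their arguments rely on composability or linearity. A general algorithm has neither, and may depend on order and multiplicity. Lemmas 2 and 3 remove the need for these properties, and also cover several passes.

Li, Nguyen and Woodruff [19] showed that algorithms for sufficiently long streams with deletions can be replaced by linear sketches. Theorem 1 is a counterpart for label-invariant queries on insert-only streams. Repetitions take the place of cancelling updates, and polynomial length suffices.

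### 5.2 Sampling and Communication

That sampling algorithms can be run in two passes is well known [14]. Theorem 1 gives a converse for set data. The efficiency results in [7, 8, 11] concern a given sketch, and the optimality theorem of [22] concerns a class of mergeable sketches for a single cardinality. Such analyses can give exact constants, which ours does not.

Several ingredients of our proof are borrowed. Lemma 3 uses the Hellinger cut-and-paste method of Bar-Yossef, Jayram, Kumar and Sivakumar [2]. Using symmetry to turn adaptive queries into uniform samples appears in [3]. Hiding one item among many random ones is similar in spirit to the privacy blanket of [1].

## 6. CONCLUSION

Fix the number of streams and the error tolerance, and assume a large label space and inputs with repeats. Then $s$ bits of one-pass memory are worth no more than $O(s)$ coordinated minimum hash values, for every query about the Venn diagram. The statistical study of a single sketch, as in [7], therefore yields bounds for all algorithms. We do not know whether the factor $J^5$ can be removed, or whether the estimator can be made computationally efficient.

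## 7. APPENDIX

### 7.1 Proof of Lemma 2

There are at most $K=JN$ tokens. Put $\alpha=\epsilon/K$, so that $\tau\ge r\alpha^{-6}$. For a token $k=(e,j)$ write $x_k=x_e$, $g_k=\gamma_j(x_e)$, and
$$S_k=\frac1\tau\sum_{t\text{ free in phase }j}\lambda_{x_k}(\rho_t),$$
where $\rho_t$ is the current record of slot $t$. Call a sparse run *good* if it does not abort and, at its end, every uncaught token satisfies
$$1-g_k\ge\alpha,\qquad |g_k+S_k-1|\le\alpha^2 .\tag{3}$$

*Most runs are good.* Except with probability $K\alpha=\epsilon$, all token thresholds are at most $1-\alpha$. Every uncaught token then has $g_k\le1-\alpha$ at all times.

Given the past, the uncaught tokens with $g_k\le1-\alpha$ are caught at a given visit independently, each with probability at most $4/(\alpha\tau)$. Each phase has at most $r\tau$ visits. So the probability that two such tokens are ever caught together is at most $16K^2r/(\alpha^2\tau)=O(\epsilon)$.

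Initially $g_k+S_k=1$. At every visit to a free slot of the phase of $k$, draw $z'$ as in step 4, whether or not it is used. By (2), the variables
$$\frac{\beta_{x_k}(\rho,z)+\lambda_{x_k}(\rho zz')-\lambda_{x_k}(\rho)}{\tau}$$
are martingale differences of absolute value at most $4/\tau$. If nothing is caught, this variable is the change in $g_k+S_k$. At the at most $K$ visits with a catch, it differs from that change by at most $4/\tau$. Hence, when the run stops,
$$\mathrm E|g_k+S_k-1|\le4\sqrt{r/\tau}+4K/\tau\le8\alpha^3 .$$
Markov's inequality and a union bound over tokens show that the run is good with probability $1-O(\epsilon)$.

*Comparing probabilities.* An *outcome* $\omega$ consists of all final records, the output, and the caught tokens with their slots. In the real run, call a token caught if the final record of its slot is unsafe for its label. In the sparse run, a token is caught in the pass in which its slot's record first becomes unsafe for it. So $\omega$ determines every increment of $\gamma$, and also whether the run is good.

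Fix a good outcome of positive sparse probability, and let
$$A=A_0\prod_{t\text{ free}}q(\rho_t)\prod_{t\text{ occupied by }x}\frac{q_x(\rho_t)}{\tau},$$
where $A_0$ is the product of the probabilities of the transitions outside slots and of the output.

In the sparse run, the threshold of a caught token must lie in a specified interval of length $\beta_x/\tau$. Step 5 then has probability $q_x(\rho zz')/(\beta_x q(\rho))$. The other transition probabilities in each slot telescope. An uncaught token must have threshold at least $g_k$. Therefore
$$P_{\rm sparse}(\omega)\le A\prod_{k\text{ uncaught}}(1-g_k).$$

In the real run, count only placements $(t_k)$ of the uncaught tokens in distinct free slots. Since blocks are independent,
$$P_{\rm real}(\omega)\ge A\sum_{(t_k)\text{ distinct}}\ \prod_{k\text{ uncaught}}\frac{\lambda_{x_k}(\rho_{t_k})}{\tau}.$$
The sum equals $\prod_kS_k$ times the probability that independent draws $t_k$, with masses $\lambda_{x_k}(\rho_t)/(\tau S_k)$, are distinct. By (3), $S_k\ge(1-\alpha)(1-g_k)\ge\alpha/2$, so each mass is at most $8/(\alpha\tau)$. Thus
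$$P_{\rm real}(\omega)\ge(1-\alpha)^K\left(1-\frac{8K^2}{\alpha\tau}\right)P_{\rm sparse}(\omega)\ge(1-O(\epsilon))P_{\rm sparse}(\omega).$$
Summing over good outcomes proves the lemma. □

### 7.2 Proof of Lemma 3

Let $G$ be the set of $b/2$ positions chosen for the block, and let $D$ be the list of entries of $X$ at those positions. Consider three ways to draw $x$:

- *new:* an independent uniform label;
- *other:* a uniformly chosen entry of $X'$;
- *own:* the entry of $X$ at a uniform position $v\notin G$.

In each case $(D,x)$ consists of $b/2+1$ independent uniform labels. Given $(D,x)$, Bob's input is independent of Alice's. So the law of the transcript given $(D,x)$ factors as
$$P_{u,y}(\pi)=f_u(\pi)g_y(\pi),$$
where $u$ is the way of drawing $x$, and $y\in\{0,1\}$ says whether $x$ is added to Bob's block. Write $d(\cdot,\cdot)=(\mathrm E_{D,x}H^2(\cdot,\cdot))^{1/2}$, which obeys the triangle inequality.

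The law $P_{\rm new,0}$ is the law of the transcript given $D$ alone. Condition on $(G,D)$ and apply Lemma 1, first to the entries of $X$ outside $G$ and then to those of $X'$. Averaging out $G$ and the position of $x$, convexity gives
$$d(P_{\rm own,0},P_{\rm new,0})^2\le2c/b,\qquad d(P_{\rm other,0},P_{\rm new,0})^2\le c/b' .\tag{4}$$

In the case *own*, condition instead on $X$, $X'$ and $G^+=G\cup\{v\}$. Then $v$ is uniform in $G^+$. Let Bob keep each position of $G^+$ according to a fair coin. The cases $y=0,1$ arise by fixing coin $v$. The squared distance between these two laws is at most four times their average squared distance from their mixture. Lemma 1 applied to the coins, followed by convexity, gives
$$d(P_{\rm own,0},P_{\rm own,1})^2\le8c/b .\tag{5}$$

The factorization gives $P_{\rm own,0}P_{u,1}=P_{\rm own,1}P_{u,0}$ pointwise. Hence $d(P_{\rm own,0},P_{u,1})=d(P_{\rm own,1},P_{u,0})$, and the triangle inequality yields
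$$d(P_{u,0},P_{u,1})\le2\,d(P_{u,0},P_{\rm own,0})+d(P_{\rm own,0},P_{\rm own,1}).$$
By (4) and (5), the square of the left side is $O(c/b)$ for $u=\rm new$ and $O(c/b+c/b')$ for $u=\rm other$.

Finally, condition on $(X,X',D,x)$. The two transcript laws are then $Fg_0$ and $Fg_1$, where $F$ is Alice's factor and $f_u=\mathrm E(F\mid D,x)$. Their squared distance is $\frac12\sum_\pi F(\pi)(\sqrt{g_0(\pi)}-\sqrt{g_1(\pi)})^2$. This is linear in $F$, so its expectation is exactly $d(P_{u,0},P_{u,1})^2$. Averaging out $D$ produces $Q_0$ and $Q_1$, and by convexity cannot increase the expected squared distance. □

### 7.3 Proof of Lemma 5

The *address* of $e$ is $(x_e,V_{e,1},\dots,V_{e,J})$. Addresses are independent with the uniform law $\mu$ on $[M]\times[0,1]^J$. Define the growing sets
$$W_j=\{(x,V):V_j<\gamma_j(x)\},\qquad W_{\le j}=W_1\cup\dots\cup W_j .$$
The sparse run uses the addresses in only two ways. On first reaching phase $j$ it needs the multiset of labels of $B_j$. Whenever $W_j$ grows, it needs the labels of the elements of $\mathcal T_j\setminus B_j$ whose addresses lie in the new part. This includes small streams, for which $W_j$ becomes the whole space.

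*Generating addresses on demand.* Let $\ell(e)$ be the largest $j$ with $e\in\mathcal T_j$. Every element starts *hidden*, and we apply three rules.

1. A hidden element $e$ becomes *exposed* as soon as $\mu(W_{\le\ell(e)})\ge h_3(e)$. Its address is drawn uniformly from the part just added to $W_{\le\ell(e)}$.
2. On first reaching a large phase $i$, the hidden members of $B_i$ become *pooled*. We draw equally many independent uniform addresses outside $W_{\le i-1}$ and keep them, unassigned, as pool $i$.
3. When an unassigned address of pool $i$ enters a set $W_j$ with $j\ne i$ and $\nu_j>\nu_i/(8J)$, it is given to the pooled member of $B_i$ with the least $h_3$. That member becomes exposed.

These rules have the same law as revealing, at the corresponding moments, addresses drawn in advance. Indeed, with addresses drawn in advance and given the history, the hidden addresses are independent and uniform outside $W_{\le\ell(e)}$. The pooled members are matched to the unassigned addresses by a uniform bijection. Under the rules, the hidden values $h_3(e)$ are independent and uniform above $\mu(W_{\le\ell(e)})$, and the pooled members are in uniformly random $h_3$ order. The next step therefore has the same law in both versions, and it preserves both descriptions. For rule 2, note that $W_j$ is still empty for $j\ge i$, so $W_{\le\ell(e)}=W_{\le i-1}$ for all $e\in B_i$.

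The rules reveal all that the run needs. If $e\in\mathcal T_j\setminus B_j$ then $j\le\ell(e)$. If also $e\in B_i$, then $i\ne j$ and $\nu_j>\nu_i/(8J)$ by the definition of $R_i$. So $e$ is exposed by the time its address enters $W_j$.

*The view suffices.* Consider two conditions:

- (i) $\sum_j\nu_j\bar\gamma_j\le\Lambda/(16J)$;
- (ii) each use of rule 3 for pool $i$ finds a pooled member in $\mathcal L_i$.

The procedure follows the rules and gives up if either condition fails. Since $\theta_1\le\theta_2\le\cdots$, the view decides membership in $\mathcal T_j,\mathcal T_{j+1},\dots$ for any listed element with $h_3\le\theta_j$. In particular it gives $\ell(e)$ for every listed element.

Under (i), $\mu(W_{\le j})\le\theta_j/(16J)$ for all $j$. An element $e$ that meets the threshold of rule 1 therefore lies in $\mathcal L_{\ell(e)}$. If it belongs to $B_i$, then $\nu_{\ell(e)}>\nu_i/(8J)$, so
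$$h_3(e)\le\theta_{\ell(e)}/(16J)<\theta_i/2,\tag{6}$$
and it is flagged in $\mathcal L_i$. Thus the view tells whether it is hidden or pooled, and rule 1 can be carried out. Rule 2 needs only $b_i$ and the number of exposed members of $B_i$. Rule 3 can be carried out under (ii).

It remains to decide, in phase $j$, which exposed elements belong to $\mathcal T_j$. For $r>1$ their patterns are in the view. For $r=1$, an element exposed by rule 1 in a phase $i\le j$ has $h_3\le\mu(W_{\le i})\le\theta_j$. An element exposed from a pool $i\le j$ has $h_3\le\theta_i\le\theta_j$. In both cases $\mathcal L_j$ decides.

*The conditions rarely fail.* By Lemma 4, $\mathrm E\sum_j\nu_j\bar\gamma_j=O(J^2\sigma)$. So (i) fails with probability $O(\epsilon)$.

For (ii), we first show that at the end of the run
$$P\big(V_{e,j}<\gamma_j(x_e)\big)\le2\,\mathrm E\gamma_j(x_e).\tag{7}$$
Couple the run with one in which $V_{e,j}$ is replaced by $\infty$. Let $g$ be the final value of $\min(1,\gamma_j(x_e))$ in that second run. It is independent of $V_{e,j}$, and the two runs agree until $\gamma_j(x_e)$ passes $V_{e,j}$. So the left side of (7) is $\mathrm Eg$, while
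$$\mathrm E\gamma_j(x_e)\ge \mathrm E\min(V_{e,j},g)=\mathrm E(g-g^2/2)\ge \mathrm Eg/2 .$$

For the indices $j$ in rule 3, (1) gives $b_iJ/\nu_j\le J/4$. By (7) and Lemma 4, rule 3 is used $O(J^2\sigma)$ times in expectation for pool $i$. So it is used at most $\Lambda/(256J)$ times, except with probability $O(\epsilon/J)$.

If $\theta_i\ge1$, all of $B_i$ is listed. Otherwise, the number of members of $B_i$ with $h_3\in(\theta_i/2,\theta_i]$ is binomial with mean at least $\Lambda/(128J)$. It is at least $\Lambda/(256J)$ except with probability $O(\epsilon/J)$. By (6), rule 1 exposes none of these members while (i) holds, so they are available to rule 3. A union bound over $i$ completes the proof. □

### 7.4 Proof of Lemma 6

For an element with hash value $h$, set a uniformly chosen one of $h_1,h_2,h_3$ equal to $1-(1-h)^{1/3}$. Draw the other two independently and uniformly above this value, and draw a mark. If this is done for all elements, the three values are independent and uniform, as in Section 3.1. The estimator does it once for each distinct element in the sketch.

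The sketch of $\mathcal T_j$ holds the $m$ elements with the least $\min(h_1,h_2,h_3)$. The expected number of elements of $\mathcal T_j$ for which this minimum is at most $2\Lambda'/n_j$ is at most $6\Lambda'$. So, except with probability $O(\epsilon)$, the sketch holds all of them for every $j$.

Assume this, and that the plan is valid. Since $\Lambda'\ge\Lambda\ge k_0$, the estimator obtains every $\nu_j$ and every list $\mathcal L_j$. It also obtains every $e\in\mathcal T_j$ with $h_2(e)\le\theta_j'$, where $\theta'_j=\min(1,\Lambda'/\nu_j)$. Membership in $R_i$ depends only on the mark and on streams $i,i+1,\dots$, whose thresholds are at least as large. The estimator therefore knows $R_i\cap\mathcal L_i$ and
$$\widehat R_i=\frac{|\{e\in R_i:h_2(e)\le\theta_i'\}|}{\theta_i'} .$$
For $r>1$, the completed sketch supplies the patterns. Only the flags remain to be generated.

Go through the $K_i$ elements of $R_i\cap\mathcal L_i$. If $v$ have been examined and $u$ flagged, the next one lies in $B_i$ with probability $(b_i-u)/(|R_i|-v)$. The estimator flags it with probability $(b_i-u)/(\widehat R_i-v)$, and gives up if this is not a probability. When $\theta_i'=1$ this is exact.

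Suppose $\theta_i'<1$, so that $\theta_i<\epsilon^2/J$. Put $\Delta_i=\widehat R_i/|R_i|-1$. Given the plan, $K_i$ depends on $h_3$ and $\Delta_i$ on $h_2$, so they are independent. Moreover
$$\mathrm EK_i=|R_i|\theta_i\le\frac{4\Lambda}{J},\qquad \mathrm E\Delta_i^2\le\frac1{|R_i|\theta_i'}\le\frac{8J}{\Lambda'} .$$
By (1) and Markov's inequality, $K_i\le b_i/2$ and $|\Delta_i|\le1/2$, except with probability $O(\epsilon/J)$. On this event the true and estimated flag probabilities both lie in $[1/1024,2/3]$, and they differ by at most $|\Delta_i|$. By the chain rule, the two laws of the flags have KL divergence $O(K_i\Delta_i^2)$.

Summed over $i$, this has expectation $O(J\Lambda/\Lambda')=O(\epsilon^2)$. The inequalities of Pinsker and Jensen give total variation distance $O(\epsilon)$. □

### 7.5 Proof of Theorem 4

Apply Theorem 1 with $\epsilon=1/24$. The estimator succeeds with probability at least $17/24$, and $m\le\mathrm{poly}(J)\cdot rs$.

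(a) The estimator distinguishes the sizes $n=\lceil\delta^{-2}\rceil$ and $n'=\lceil(1+3\delta)n\rceil$. If $m>n/2$ we are done. Otherwise, apply the map $h\mapsto-\ln(1-h)$. The $m$ spacings of the sketch become independent exponentials with rates $n-i$, or $n'-i$, for $0\le i<m$. The KL divergence between the two laws is $O(m\delta^2)$, so $m=\Omega(\delta^{-2})$.

(b), (c) We may assume $m\le2^J\delta^{-2}$. Let $Q$ be an unknown distribution on $\{0,1\}^{J-2}$. For $a\sim Q$ and a fair bit $y$, let $Q'$ be the law of $(1,y,a_1\oplus y,\dots,a_{J-2}\oplus y)$. Its entropy exceeds that of $Q$ by 1. Its distance from the uniform law in (c) equals the distance of $Q$ from uniform.

Fix a multiple $N_0$ of $2^J$ in $[N/2,N]$. Round the numbers $N_0Q(a)/2$ up or down to integers with sum $N_0/2$, and use each as the count of both patterns that arise from $a$. This defines a Venn vector whose pattern distribution is $(2^J/N_0)$-close to $Q'$, and equal to it if $Q$ is uniform. Every stream contains at least half of the elements.

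Except with probability $Je^{-m/2}$, the completed sketch is determined by the first $4m$ elements in hash order. Their hash values are order statistics of $N_0$ uniform variables, independent of their patterns. Their patterns are $O((m^2+m2^J)/N_0)$-close to independent draws from $Q'$. For large $C'$, we can therefore generate the sketch from $4m$ samples of $Q$, with error at most $1/24$.

For large $C'$, the rounding also changes the entropy by at most $c_0/2$ and distances by at most $\delta$. Take $c\le\min(c_0/2,1/8)$. With probability at least $2/3$, the $4m$ samples then estimate the entropy of $Q$ within $c_0$ in case (b). In case (c) they distinguish uniform $Q$ from $Q$ at distance at least $2\delta$. The sample bounds quoted in Section 4.3, with $k=2^{J-2}$, finish the proof. □
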